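\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\td}{\mathsf{td}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\tv}{\mathsf{tt}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tup}[1]{\langle#1\rangle}

\title{When Can Timed Challenge-Response Protocols Be Verified Automatically? A Dichotomy for Timed Intruders in Algebraic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Timed Intruder is a Dolev-Yao intruder who has a location and must wait for messages to reach him. Nigam, Talcott and Urquiza showed that one such intruder placed at each participant is enough for verification. Many threat models forbid this placement, and their result does not say when verification is decidable. This paper determines exactly when it is, for protocols made of stateless responders and of finite-state verifiers with loops, nonces and exact rational timers. We treat every \emph{algebraic environment}: agents are static, delays are symmetric, distances between participants are algebraic, and the delays that intruders can achieve form closed semialgebraic sets over $\QQ$. If finitely many intruders are enough, and the distances and the optimal delays are rational, then verification is PSPACE-complete. In every other algebraic environment it is undecidable. This includes two participants at distance $\sqrt2$ with unrestricted intruders. In environments given by rational linear constraints, the number of intruders needed for an attack is bounded either by a constant or by no computable function of the protocol.
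\end{abstract}

\section{Introduction}
\label{sec:intro}

Cyber-Physical Security Protocols (CPSP) use the travel time of messages to establish physical facts. In a Distance Bounding Protocol~\cite{brands}, for instance, a verifier $V$ times an exchange with a prover $P$:
\[
\begin{array}{l}
V \longrightarrow P : n\\
P \longrightarrow V : \enc(n,k)
\end{array}
\]
A quick answer shows that a holder of $k$ is nearby. Such protocols are analyzed against Timed Intruders~\cite{basin,ntu}, whose power depends on their number and positions. Nigam, Talcott and Urquiza~\cite{ntu} called the choice of these the \emph{Timed Intruder Completeness Problem}, and solved it by putting one intruder at distance zero from each participant.

That placement is often what the threat model rules out. In distance fraud and distance hijacking the dishonest parties are far from the verifier~\cite{cremers,debant}, and some key exchange protocols assume that no attacker is close~\cite{gilpons}. An intruder who is kept out of a guard zone faces a trade-off, since by moving towards one participant he moves away from another. Small sets of topologies are known to suffice for particular properties of distance bounding protocols~\cite{debant}. To our knowledge no general criterion is known. Nor is it known whether a tool could do without a bound on the intruders by treating their positions symbolically.

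The main contribution of this paper is an answer to the question: \emph{In which physical environments is automated verification possible?} We consider Challenge-Response Protocols, which consist of stateless responders and of finite-state verifiers with loops, nonces and exact timers. An environment fixes the positions of the participants in a metric space and the places open to intruders. It is \emph{algebraic} if the resulting delays have a description by polynomial inequalities over $\QQ$ and a closure condition holds (Definition~\ref{def:algebraic}). For each algebraic environment exactly one of the following is true, and one can compute which (Theorem~\ref{thm:dichotomy}).
\begin{itemize}
\item Finitely many intruders are enough for all protocols, and the distances between participants and the optimal intruder delays are rational. Then verification is PSPACE-complete.
\item Verification is undecidable, already with a single verifier.
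\end{itemize}
So in this setting a bound on the intruders is necessary for \emph{any} exact verification algorithm. It is not sufficient: with unrestricted intruders, as in~\cite{ntu}, one irrational algebraic distance makes the problem undecidable.

The difficulty is that physics only gives lower bounds. A message can always be late, so no verifier can test that exactly $\sqrt2$ time units have passed, and the known undecidability results for timed automata with irrational or additive guards~\cite{miller,berard} do not apply. Indeed, verification is decidable at some transcendental distances (Section~\ref{sec:examples}). Our proof uses the minimal polynomial of the delay to obtain a conservation law, which turns lower bounds into upper bounds.

Our second contribution concerns the number of intruders. We characterize the sets of intruders that are enough (Theorem~\ref{thm:complete}). If no finite set is enough and the environment is given by rational linear constraints, then the number needed for an attack has no computable bound (Theorem~\ref{thm:number}). This already happens with three participants and one guard radius.

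Section~\ref{sec:language} defines protocols and environments, and Section~\ref{sec:intruder} the intruder model. Section~\ref{sec:completeness} treats completeness and Section~\ref{sec:verification} decidability. Section~\ref{sec:examples} classifies some concrete environments, and Section~\ref{sec:related} discusses related and future work.

\section{A Specification Language for Protocols and Environments}
\label{sec:language}

\subsection{Syntax}

\paragraph{Message Expressions.}
Messages are built from text constants, nonces and keys by tuples $\{m_1,\ldots,m_n\}$ and encryption $\enc(m,k)$. The intruders initially know a set $K$ of atomic messages, which contains all text constants. A symmetric key outside $K$ is \emph{secret}. The \emph{parts} of a tuple are the parts of its components, and any other message is its own only part.

\paragraph{Roles.}
A role is a program that creates nonces, $(\new~v)$, sends messages, $(+m)$, and receives messages, $(-m)$, subject to constraints on the current time $\cur$~\cite{ntu}. Lemma~\ref{lem:delivery} and Theorem~\ref{thm:complete} allow arbitrary roles. With arbitrary roles and unboundedly many sessions, however, verification is undecidable even without time~\cite{durgin}. To isolate the effect of the environment we use the following class.

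\begin{definition}[Challenge-Response Protocols]
\label{def:crp}
A Challenge-Response Protocol gives each participant finitely many roles of two kinds.
\begin{enumerate}
\item A \emph{responder} is a role $(-v),(+\enc(v,k))$, where $k$ is a secret key and $v$ matches any message. It may run any number of sessions.
\item A \emph{verifier} is a finite control graph with an initial state, finitely many registers and finitely many timers. It runs one session, of any length. Initially the registers hold distinct fresh nonces and the timers hold $0$. Each edge carries
\begin{itemize}
\item a command $(\new~v)$, $(+m)$, $(-m)$ or $\mathsf{skip}$, where $v$ is a register and the pattern $m$ is built from text constants and registers by tuples and encryption under secret keys;
\item a conjunction of constraints $\cur\bowtie\tv+c$, where $\tv$ is a timer, $c\in\QQ$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$;
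\item a set of timers that are then set to $\cur$.
\end{itemize}
An input of a verifier accepts only the current value of its pattern.
\end{enumerate}
One state of one verifier is marked as \emph{bad}.
\end{definition}

\begin{example}
A verifier that monitors the distance to a responder repeats the commands $(\new~v)$, $(+v)$, $(-\enc(v,k))$. It sets $\tv$ at the output and requires $\cur\le\tv+4$ at the input.
\end{example}

\subsection{Environments}

\begin{definition}[Environments]
An environment $\Ee$ consists of a metric space $(X,\td)$, a finite nonempty set $\Pp$ of participants with positions in $X$, and a nonempty set $Z\subseteq X$ of \emph{sites} where intruders may stand. The \emph{profile} of $z\in Z$ at $p\in\Pp$ is the vector
\[
\pi_p(z)=\big(\td(q,z)+\td(z,p)\big)_{q\in\Pp}.
\]
The \emph{delay set} of $p$ is $U_p=\{y\in\RR^{\Pp} : y\ge\pi_p(z)\text{ for some }z\in Z\}$.
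\end{definition}

Here $\td(a,b)$ is the travel time between $a$ and $b$, and vectors are compared coordinatewise. Every minimal element of $U_p$ is a profile. If $U_p$ is closed then, as it is bounded below, each of its elements lies above a minimal one.

A set is \emph{$\QQ$-semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. By Tarski's quantifier elimination, these sets are effectively closed under first-order definitions~\cite{tarski}.

\begin{definition}
\label{def:algebraic}
An environment is
\begin{itemize}
\item \emph{algebraic} if all $\td(p,q)$ with $p,q\in\Pp$ are algebraic numbers, and all $U_p$ are closed and $\QQ$-semialgebraic;
\item \emph{linear} if moreover all $\td(p,q)$ are rational and the inequalities defining the $U_p$ are linear;
\item \emph{rationally bounded} if it is algebraic, all $\td(p,q)$ are rational, and each $U_p$ has finitely many minimal elements, all in $\QQ^\Pp$.
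\end{itemize}
\end{definition}

\begin{example}
Let $X=\RR^d$ with the Euclidean or the maximum norm, let the participants have algebraic coordinates, and let $Z$ be closed and $\QQ$-semialgebraic. This environment is algebraic. The set $U_p$ is closed because $\pi_p$ is continuous and $\pi_p(z)_p=2\,\td(p,z)$, so that bounded profiles come from a compact set of sites. This covers intruders kept outside any finite union of open balls and polytopes with algebraic data.
\end{example}

\section{Timed Intruder Model}
\label{sec:intruder}

We write $S\vdash m$ if $m$ can be obtained from $S\cup K$ by forming and splitting tuples, encrypting, and decrypting with the inverse key. We identify an intruder with his site. The next definition presents a Timed Bundle of~\cite{ntu}, together with a solution of its time constraints, as a sequence. An intruder's internal steps are summarized by $\vdash$.

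\begin{definition}[Executions]
Let $Y\subseteq Z$. An execution with intruders in $Y$ is a finite sequence of events $\tup{a,\mathit{command}}@t$ with nondecreasing real times $t$, where $a$ is a participant or an intruder in $Y$, such that:
\begin{enumerate}
\item The participants follow their roles, starting at time $0$. A new nonce is not in $K$ and does not occur in an earlier participant event.
\item Each input $\tup{p,-m}@t$ of a participant is preceded by an output $\tup{a,+m}@s$ with $t-s\ge\td(a,p)$.
\item Each intruder event is an output $\tup{z,+m}@t$ with $S\vdash m$, where $S$ consists of the messages of the preceding outputs $\tup{a,+m'}@s$ with $t-s\ge\td(a,z)$. Intruders may act before time $0$.
\end{enumerate}
The \emph{view} of an execution is its subsequence of participant events. An \emph{attack} is an execution that reaches the bad state.
\end{definition}

The first lemma moves all the work for an input to the last intruder involved. This is the idea behind the completeness proof of~\cite{ntu}.

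\begin{lemma}
\label{lem:delivery}
A chronological sequence of participant events satisfying condition~1 is the view of an execution with intruders in $Y$ if and only if each input $\tup{p,-m}@t$ in it satisfies one of the following:
\begin{enumerate}
\item[(a)] it is preceded by an output $\tup{q,+m}@s$ with $t-s\ge\td(q,p)$;
\item[(b)] for some $z\in Y$ we have $S\vdash m$, where $S$ consists of the messages of the preceding outputs $\tup{q,+m'}@s$ with $t-s\ge\pi_p(z)_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In an execution, what an intruder $z$ sends at time $u$ is derivable from the preceding participant outputs $\tup{q,+m'}@s$ with $u-s\ge\td(q,z)$. This follows by induction from the triangle inequality and the transitivity of $\vdash$. Hence an input served by a participant satisfies (a), and one served by $z$ satisfies (b). Conversely, for each input satisfying (b), insert the event $\tup{z,+m}@(t-\td(z,p))$ in chronological position, after the outputs that it uses and before the input.\qed
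\end{proof}

\begin{lemma}
\label{lem:parts}
Let $S$ be a set of participant outputs of a Challenge-Response Protocol. Let every part of $m$ be a text constant, a nonce or a ciphertext under a secret key. Then $S\vdash m$ if and only if each part of $m$ is in $K$ or is a part of a message in $S$.
\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity, close $K$ and the parts of messages in $S$ under tuples and encryption. The result contains $S$ and contains no secret key. All ciphertexts among the parts of messages in $S$ have secret keys, so the result is also closed under splitting and decryption. It therefore contains every derivable message and its parts. The closure added no atoms and no ciphertexts under secret keys.\qed
\end{proof}

\paragraph{Probes.}
Let each $q\in\Pp$ run one responder with its own secret key $k_q$. In a \emph{probe}, a verifier at $p$ sends a fresh nonce $n_q$ at a time $s_q$, for each $q\in\Pp$. Then, at a time $t$, it receives the tuple formed by the constant $\mathit{ok}$ and all the $\enc(n_q,k_q)$. In a \emph{simple probe} it sends one nonce $n_q$ and receives $\enc(n_q,k_q)$ alone. Put $w_p=(\td(p,q))_{q\in\Pp}$.

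\begin{lemma}
\label{lem:probe}
Suppose that the only roles are these responders and one verifier at $p$. Consider a run of the verifier whose inputs and outputs form a succession of probes. It extends to an execution with intruders in $Y$ if and only if
\begin{itemize}
\item each probe satisfies $(t-s_q)_{q\in\Pp}\ge\pi_p(z)+w_p$ for some $z\in Y$, and
\item each simple probe satisfies $t-s_q\ge2\,\td(p,q)$.
\end{itemize}
\end{lemma}
\begin{proof}
No participant sends a tuple, so the input of a probe satisfies Lemma~\ref{lem:delivery}(b) for some $z\in Y$. By Lemma~\ref{lem:parts}, the responder of each $q$ sent $\enc(n_q,k_q)$ at a time $t_q\le t-\pi_p(z)_q$. It had received $n_q$, which is a part only of the output at time $s_q$. The same two lemmas and the triangle inequality give $t_q\ge s_q+\td(p,q)$. For a simple probe they give $t_q\le t-\td(q,p)$ and the same lower bound. Conversely, let each responder receive $n_q$ at time $s_q+\td(p,q)$ and answer at once, and apply Lemma~\ref{lem:delivery}.\qed
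\end{proof}

We call the sets $U_p+w_p$ and $[2\,\td(p,q),\infty)$ \emph{testable}. With intruders in $Z$, a probe can succeed exactly when its vector of round-trip times lies in the corresponding testable set.

\section{Timed Intruder Completeness}
\label{sec:completeness}

A set $Y\subseteq Z$ is \emph{complete} if, whatever the roles, every view of an execution with intruders in $Z$ is also the view of one with intruders in $Y$. The problem of~\cite{ntu} now reads as follows.

\paragraph{Timed Intruder Completeness Problem:}
\begin{quote}
Given an environment $\Ee$, is there a finite complete set of intruders?
\end{quote}

\paragraph{A Solution.}
Assume that all $U_p$ are closed. For each participant $p$ and each minimal element $y$ of $U_p$, take one intruder whose profile at $p$ is $y$.

\paragraph{Proof.}
In Lemma~\ref{lem:delivery}(b) we may replace $z$ by a chosen intruder whose profile is at most $\pi_p(z)$, since this only enlarges $S$. So the chosen set is complete. Conversely, let $Y$ be complete and let $y$ be minimal in $U_p$. By Lemma~\ref{lem:probe}, a probe with round-trip times $y+w_p$ can succeed with intruders in $Z$, and hence with intruders in $Y$. So $\pi_p(z)\le y$ for some $z\in Y$, and equality holds by minimality. We have proved the following.

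\begin{theorem}
\label{thm:complete}
Let all delay sets of $\Ee$ be closed. A set $Y\subseteq Z$ is complete if and only if, for every $p$, the set $\pi_p(Y)$ contains all minimal elements of $U_p$. In particular, a finite complete set exists if and only if every $U_p$ has finitely many minimal elements.
\end{theorem}

\section{Decidability of Verification}
\label{sec:verification}

\paragraph{Verification Problem for $\Ee$:}
\begin{quote}
Given a Challenge-Response Protocol for the participants of $\Ee$, does it have an attack with intruders in $Z$?
\end{quote}
The environment is fixed. Neither the number of intruders nor the length of the attack is bounded.

\paragraph{A Solution.}
For an algebraic environment, the problem is decidable exactly when the environment is rationally bounded. We prove the two directions in turn.

\subsection{Decidability Proof}

\begin{lemma}
\label{lem:pspace}
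If $\Ee$ is rationally bounded, its Verification Problem is PSPACE-complete. The algorithm is uniform in the distances and the minimal elements of the delay sets.
\end{lemma}
\begin{proof}
A verifier that uses only $\mathsf{skip}$ is a timed automaton, so hardness follows from~\cite{alur}.

For membership, let $T$ be the set of subterms, other than keys, of the verifiers' patterns. Different verifiers use different registers. At a point of an execution, call a message \emph{live} if it is the current value of some $u\in T$. This $u$ is unique, because registers hold distinct nonces. If a message is live now and was output earlier, then it was live when it was output. Indeed, its nonces had already been created, and a nonce never returns to a register.

We first simplify the view of an attack, using Lemma~\ref{lem:delivery}. Delete the unfinished responder sessions, and postpone each responder input until just before its output. Then delete the sessions whose output is not live when sent. Every remaining input is of a live message $m$. By Lemma~\ref{lem:parts}, it needs only those responder outputs that equal $m$ or a part of $m$. These are live, so they were live when sent and were not deleted. We still have the view of an attack.

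Such views are generated by a timed automaton. It contains the control states of the verifiers and a clock for each timer. For each $q\in\Pp$ and $u\in T$ it has a bit recording whether $q$ has sent the current value of $u$, and a clock measuring the time since $q$ first did so. A second bit and clock do the same for messages having that value as a part. The command $(\new~v)$ clears the bits of all $u$ containing $v$. A responder session is one transition, which receives some $u$ and sends $\enc(u,k)\in T$. By Lemmas~\ref{lem:delivery} and~\ref{lem:parts}, $p$ can receive $u$ exactly when
\begin{itemize}
\item some $q$ sent $u$ at least $\td(q,p)$ time units ago, or
\item for some minimal $y\in U_p$, each part of $u$ other than a text constant was sent as a part by some $q$ at least $y_q$ time units ago.
\end{itemize}
This is a Boolean combination of bits and of comparisons of clocks with rationals. There are polynomially many bits and clocks, so the region graph~\cite{alur} can be searched in polynomial space.\qed
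\end{proof}

\subsection{Undecidability Proof}

We first show that a verifier can run programs which query a testable set. We then show that an algebraic environment that is not rationally bounded has a testable set with an irrational threshold or a slanted face. Finally, we simulate two-counter machines in each case. These machines are deterministic, start and halt with both counters zero, and decrement a counter only after finding it nonzero. Their halting problem is undecidable~\cite{minsky}.

\begin{definition}[$W$-programs]
Let $W\subseteq[0,\infty)^n$. A $W$-program has finitely many variables, a rational bound $B>0$, and a finite control graph with an initial and a final state. Each edge carries a conjunction of atoms
\[
u\le v+c,\qquad u<v+c,\qquad (u-u_1+c_1,\ldots,u-u_n+c_n)\in W.
\]
Here $c,c_i\in\QQ$, and each of $u,v,u_i$ is $0$, the current value $x$ of a variable, or its next value $x'$. A run starts with all variables $0$, keeps them in $[-B,B]$, and satisfies the atoms of each edge that it takes.
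\end{definition}

When we describe a program, a variable whose next value is not mentioned keeps its value. Auxiliary values are the next values of extra variables.

\begin{lemma}
\label{lem:program}
Let $W$ be testable. From a $W$-program one can compute a Challenge-Response Protocol with one verifier that has an attack if and only if the program can reach its final state.
\end{lemma}
\begin{proof}
Choose a rational $R$ greater than $B$ plus the absolute value of every constant of the program. The verifier uses one timer to divide time into slots of length $2R$. It \emph{writes} a value $x\in[-B,B]$ by setting a timer at time $o+x$, where $o$ is the midpoint of the current slot. Each variable has two timers, used alternately for its current and next values. The verifier begins with a dummy edge that writes $0$ for all variables, and it spends the same number of slots on each edge. The control state thus determines how many slots ago a value $u$ was written. Hence $\cur\bowtie o+u+c$ is a constraint of the form allowed in Definition~\ref{def:crp}.

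To take an edge, the verifier first writes an arbitrary next value for each variable, one per slot. It then uses one slot for each atom. For $u\le v+c$ it executes $\mathsf{skip}$ under the constraints $\cur=o+u$ and $\cur\le o+v+c$, and likewise for strict atoms. For an atom involving $W$ it runs the corresponding probe. It sends the $i$-th nonce at time $o+u_i-c_i$, with one branch for each order of the outputs, and receives the answer at time $o+u$. All these times lie inside the slot. The round-trip times are $u-u_i+c_i$, so by Lemma~\ref{lem:probe} the probe can succeed exactly when the atom holds. The bad state corresponds to the final state of the program.\qed
\end{proof}

\paragraph{The Shape of Testable Sets.}
Let $e_i$ be the unit vectors, $\one_J=\sum_{i\in J}e_i$, and $\one$ the all-ones vector. We use two classical facts.
\begin{itemize}
\item \emph{Cell decomposition}~\cite[Ch.~7]{dries}. For a semialgebraic function on $\RR^n$, there are finitely many connected open sets with dense union on which it is $C^1$.
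\item \emph{Hilbert's irreducibility theorem}~\cite[Ch.~9]{lang}. If $F\in\QQ[x,y]$ is irreducible and has degree $D\ge1$ in $y$, then the rationals $r$ for which $F(r,y)$ is irreducible of degree $D$ are dense in $\RR$.
\end{itemize}

\begin{lemma}
\label{lem:shape}
Let $W\subseteq[0,\infty)^n$ be nonempty, closed, upward closed and $\QQ$-semialgebraic. Suppose that it has infinitely many minimal elements, or one outside $\QQ^n$. Then one of the following holds.
\begin{enumerate}
\item[(A)] \emph{Irrational threshold.} There are $c\in\QQ^n$, a nonempty set $J$ of indices and an irrational algebraic $\alpha$ such that $c+s\one_J\in W$ if and only if $s\ge\alpha$.
\item[(B)] \emph{Slanted face.} There are $c\in\QQ^n$, indices $i\ne j$ and rationals $\kappa,\rho>0$ such that, for $|a|\le\rho$ and all real $b$, we have $c+ae_i+be_j\in W$ if and only if $\kappa a+b\ge0$.
\end{enumerate}
\end{lemma}
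\begin{proof}
For rational $c$, the least $s$ with $c+s\one_J\in W$ is algebraic whenever it exists, since it forms a $\QQ$-semialgebraic singleton. We call it a \emph{threshold}.

Suppose first that there are finitely many minimal elements, and that one of them, $y$, has $y_j\notin\QQ$. A minimal $y'$ with $y'_j<y_j$ has $y'_l>y_l$ for some $l\ne j$. Choose rationals $c_l\ge y_l$ for $l\ne j$, so close to $y_l$ that $y'_l>c_l$ in all these cases, and put $c_j=0$. Then the threshold for $J=\{j\}$ is $y_j$, and (A) holds. From now on there are infinitely many minimal elements.

\smallskip\noindent\emph{Step 1: a decreasing curve.}
Let $\varphi(y)=\min\{s: y+s\one\in W\}$. This function is semialgebraic and nonincreasing, and $\varphi(y+s\one)=\varphi(y)-s$. It is therefore Lipschitz, and $W=\{\varphi\le0\}$. On the open sets given by cell decomposition, its partial derivatives are at most $0$ and have sum $-1$.

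Assume that only one of them is nonzero at each point of these sets. By connectedness, $\varphi$ then has the form $\gamma-y_l$ on each set. Let $\Gamma$ be the finite set of these constants $\gamma$. By continuity, every boundary point of $W$ has a coordinate in $\Gamma$. Let $y\in W$ have $y_l\notin\Gamma$, and choose $\delta>0$ with $[y_l-\delta,y_l+\delta]\cap\Gamma=\emptyset$. For small $\epsilon>0$, no point of the segment from $y+\epsilon\one$ to $y+\epsilon\one-\delta e_l$ has a coordinate in $\Gamma$. So the segment stays in $W$. Letting $\epsilon\to0$ gives $y-\delta e_l\in W$. Thus all minimal elements lie in the finite set $\Gamma^n$, a contradiction.

Hence $\varphi$ is $C^1$ near some point at which $\partial_i\varphi<0$ and $\partial_j\varphi<0$, with $i\ne j$. Translating along $\one$, we may assume that $\varphi$ vanishes there. Apply the implicit function theorem, and fix the other coordinates at nearby rationals. Writing only coordinates $i$ and $j$, we obtain an open interval $I$ with rational ends and a continuous, strictly decreasing $g:I\to\RR$ such that
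\begin{equation}
\label{eq:curve}
(a,b)\in W\iff b\ge g(a)\qquad(a\in I,\ b\in\RR).
\end{equation}
This holds for all $b$ because $W$ is upward closed. By~\eqref{eq:curve}, $g$ is $\QQ$-semialgebraic.

\smallskip\noindent\emph{Step 2: if (A) fails, the curve contains a segment.}
Suppose that all thresholds are rational, and let $a\in I$. If $a$ is rational, then $g(a)$ is a threshold with $J=\{j\}$. If $g(a)$ is rational, then $a$ is a threshold with $J=\{i\}$. If $g(a)-a$ is rational, then $a$ is a threshold with $J=\{i,j\}$. So the three functions $g$, $g^{-1}$ and $(g-\mathrm{id})^{-1}$ map rationals to rationals.

A continuous $\QQ$-semialgebraic function with this property agrees with an element of $\QQ(x)$ on some subinterval of any given interval in its domain. Indeed, on a subinterval its graph lies in the zero set of an irreducible $F\in\QQ[x,y]$. There $F(r,y)$ has a rational root for every rational $r$, so Hilbert's theorem forces $F$ to have degree one in $y$.

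Shrinking $I$ three times, we may assume that all three functions are in $\QQ(x)$. Degrees of rational functions multiply under composition, so $g$ and $g-\mathrm{id}$ both have degree one. If $g$ had a finite pole, then $g-\mathrm{id}$ would have that pole and another at infinity, and so have degree two. Thus $g$ is affine over $\QQ$, with slope $-\kappa<0$. Taking for $c$ a rational point on its graph gives (B).\qed
\end{proof}

\paragraph{Slanted Faces.}
We store a counter by repeated halving, as is usual for extended timed automata~\cite{berard}. As only inequalities are available, we keep an upper and a lower estimate.

\begin{lemma}
\label{lem:slanted}
If $W$ satisfies (B), then reachability is undecidable for $W$-programs.
\end{lemma}
\begin{proof}
Take $B=\rho/2$ and $\lambda=\kappa/(1+\kappa)$. For values in $[-B,B]$, the atom $c+(w-x)e_i+(w-y)e_j\in W$ says that $w\ge\lambda x+(1-\lambda)y$. We remove the bias as in von Neumann's simulation of a fair coin~\cite{neumann}. With auxiliary values $u$ and $v$, require
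\begin{equation}
\label{eq:mid}
u\ge\lambda w+(1-\lambda)x,\qquad v\ge\lambda y+(1-\lambda)w,\qquad w\ge\lambda u+(1-\lambda)v.
\end{equation}
Substitution gives $2\lambda(1-\lambda)w\ge\lambda(1-\lambda)(x+y)$, that is, $w\ge(x+y)/2$. Conversely, if this holds then~\eqref{eq:mid} is satisfied by making its first two inequalities tight, and then $u,v\in[-B,B]$. So we may use $w\ge(x+y)/2$ as an atom.

Let $\delta=B/3$. A counter with value $\nu$ is represented by two pairs $(x,y)$ and $(\bar x,\bar y)$, both initialized to $(0,\delta)$, with the invariant
\[
y-x\ \ge\ \delta2^{-\nu}\ \ge\ \bar y-\bar x.
\]
The operations are:
\[
\begin{array}{l@{\qquad}l}
\text{increment:} & y'\ge(x+y)/2\quad\text{and}\quad \bar x'\ge(\bar x+\bar y)/2,\\
\text{decrement:} & x\ge(x'+y)/2\quad\text{and}\quad \bar y\ge(\bar x+\bar y')/2,\\
\text{test }\nu=0\text{:} & \bar y-\bar x\ge\delta,\\
\text{test }\nu>0\text{:} & y-x\le\delta/2.
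\end{array}
\]
After each operation, each pair may be translated by $-\delta$, $0$ or $\delta$. On halting, the program checks $y-x\le\delta$ for both counters and enters its final state.

The updates preserve the invariant, and under the invariant a test passes only if it is true. So if the program reaches its final state, the machine halts. Conversely, follow a halting computation with equality in all updates. Both gaps then equal $\delta2^{-\nu}\le\delta$, and all tests pass. An update moves the left end of a pair by at most $\delta/2$, and a translation returns it to $[-\delta,\delta]$. So all values stay in $[-B,B]$.\qed
\end{proof}

\paragraph{Irrational Thresholds.}
Now let $W$ satisfy (A), and let $\alpha$ have degree $d\ge2$. For $r\in\QQ$, the atom $c+(y-x-r)\one_J\in W$ says that $y\ge x+\alpha+r$. With auxiliary values we obtain
\begin{equation}
\label{eq:alpha}
y\ge x+k\alpha+r\qquad(k\in\NN,\ r\in\QQ).
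\end{equation}
The reverse inequality is not available. Instead, we add amounts of this form to $d$ variables at once, in such a way that a positive weighted sum of the amounts is zero. Upper bounds on $d-1$ of the totals then give a lower bound on the remaining one. Norms below are maximum norms and the induced operator norms.

\begin{lemma}
\label{lem:matrix}
There are a rational $d\times d$ matrix $C$ and a vector $\ell$ with positive entries such that $M=\alpha I-C$ has image $H=\{h\in\RR^d:\ell\cdot h=0\}$, and the following holds. For every $h\in H$ and $\epsilon\in(0,1]$, some finite sequence of columns of $M$ has its sum within $\epsilon$ of $h$, and has all partial sums of norm at most $\|h\|+1+\|M\|$.
\end{lemma}
\begin{proof}
Let $C_0$ be the companion matrix of the minimal polynomial of $\alpha$. The eigenvalue $\alpha$ is simple, so it has real left and right eigenvectors $\ell_0$ and $\omega_0$ with $\ell_0\cdot\omega_0=d$. Let $G$ be an invertible real matrix that maps $\one$ to $\omega_0$ and $\one^\perp$ onto $\ell_0^\perp$. Then $G^{-1}\omega_0=\one$ and $G^{\top}\ell_0=\one$. Replace $G$ by a rational matrix so close to it that $\omega=G^{-1}\omega_0$ and $\ell=G^\top\ell_0$ are still positive, and put $C=G^{-1}C_0G$. Then $M$ has kernel $\RR\omega$ and image $H$.

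The rational vectors orthogonal to $\omega$ form a proper subspace of $\QQ^d$ that is invariant under $C^\top$. It is zero, since the characteristic polynomial of $C$ is irreducible. So the entries of $\omega$ are linearly independent over $\QQ$. Write $h=Mv$. By Kronecker's theorem~\cite[Thm.~444]{hardy}, there are arbitrarily large real $t$ for which $v+t\omega$ is as close as we wish to an integer vector $\mu$. As $\omega$ is positive and $M\omega=0$, we obtain $\mu\in\NN^d$ with $\|M\mu-h\|<\epsilon$.

Go from $0$ to $\mu$ by unit steps through the points $\lfloor s\mu\rfloor$, $0\le s\le1$. This path stays within distance $1$ of the segment from $0$ to $\mu$. The images of its steps under $M$ are the required columns.\qed
\end{proof}

A \emph{shift machine} has a finite nondeterministic control with a final state, and real registers that are initially $0$. Its instructions are $x:=0$, $x:=y$, $x:=\max(x,y)$, the test $x<0$, which blocks if it is false, and \emph{shifts}. A shift specifies a vector $k_x\in\NN^d$ for each register $x$. It chooses one arbitrary $h\in H$ and adds $k_x\cdot h$ to every $x$.

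\begin{lemma}
\label{lem:shift}
If $W$ satisfies (A), then reachability for shift machines reduces to reachability for $W$-programs.
\end{lemma}
\begin{proof}
Keep the tests. Replace the three assignments by $x'\ge0$, by $x'\ge y$, and by $x'\ge x\wedge x'\ge y$. Replace a shift by a loop that may be taken any number of times. Each iteration chooses a column $M_\sigma$ of $M$ and requires $x'\ge x+k_x\cdot M_\sigma$ for all $x$. These constraints have the form~\eqref{eq:alpha}. Let $k$ bound the sum of the entries of every $k_x$, and take $B>1+k(2+\|M\|+|\alpha|)$.

Given a run of the program, let the machine choose in each shift the sum of the columns used in the loop. By induction each register is at most the corresponding variable, so the machine passes its tests.

Conversely, fix a run of the machine that reaches the final state. Along its control path, the register values are continuous and positively homogeneous functions of the chosen vectors. By scaling, we may assume that all chosen vectors and register values have norm less than $1$. The tests are strict, so a small perturbation preserves these bounds and all the tests. Replace each chosen vector by a nearby sum of columns from Lemma~\ref{lem:matrix}. The program can follow this run with each variable equal to its register, and it stays within $[-B,B]$ during the loops.\qed
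\end{proof}

\begin{lemma}
\label{lem:counter}
Reachability is undecidable for shift machines.
\end{lemma}
\begin{proof}
Scale $\ell$ so that $\ell_1=1$. Put $L=\ell_2+\cdots+\ell_d$ and fix an integer $k\ge2L$. The machine works in rounds $0,\ldots,N$, with one round for initialization and one for each counter update. Round $i$ contains two shifts, with vectors $g^i$ and $h^i$. Write $a_i=g^i_1$ and $b_i=-h^i_1$. In round $i$, any register can thus be increased by $a_i$ or decreased by $b_i$. We force all these numbers to be nearly equal, by checking
\begin{align}
&a_i<b_{i'} &&\text{for all } i,i',\label{eq:order}\\
&k\textstyle\sum_{i=0}^N(g^i_j+h^i_j)-b_0<0 &&\text{for } j=2,\ldots,d.\label{eq:total}
\end{align}
For~\eqref{eq:order}, two registers hold the maximum of the $a_i$ and the maximum of the $-b_i$ chosen so far. Each new $a_i$ with $i\ge1$ is added to a copy of the second register, each new $-b_i$ is added to a copy of the first, and the results are tested. For~\eqref{eq:total}, the left-hand sides are accumulated in $d-1$ registers and tested just before the final state.

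Suppose that both conditions hold. Since all the vectors lie in $H$,
\[
0<\epsilon:=\sum_{i}(b_i-a_i)=\sum_{j\ge2}\ell_j\sum_i(g^i_j+h^i_j)<\frac{Lb_0}{k}.
\]
Hence $b_0>0$ and $2\epsilon<b_0$. Choose $\tau$ with $\max_ia_i<\tau<\min_ib_i$. The numbers $\tau-a_i$ and $b_i-\tau$ are positive, and together they sum to $\epsilon$. In particular $2\epsilon<b_0<\tau+\epsilon$, so $\epsilon<\tau$.

A counter is represented by two registers $x$ and $y$. Round $0$ gives them the values $a_0-b_0$ and $a_0$. An increment in round $i$ adds $a_i$ to $x$ and $-b_i$ to $y$. A decrement adds $-b_i$ to $x$ and $a_i$ to $y$. When the counter has value $\nu$, we therefore have
\[
x=\nu\tau-\eta,\qquad y=(1-\nu)\tau-\eta',\qquad 0<\eta,\eta'\le\epsilon<\tau.
\]
So $x<0$ if and only if $\nu\le0$, and $y<0$ if and only if $\nu\ge1$. The machine uses these as its zero and nonzero tests. A run that reaches the final state satisfies~\eqref{eq:order} and~\eqref{eq:total}, and so it follows a halting computation of the counter machine.

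Conversely, suppose that the counter machine halts after $N$ updates. Since $d\ge2$, there is $u\in H$ with $u_1=1$. Choose $g^i=u$ and $h^i=-(1+\gamma)u$ with $\gamma>0$. Then~\eqref{eq:order} holds. The left-hand side of~\eqref{eq:total} is $-k(N+1)\gamma u_j-1-\gamma$, which is negative for small $\gamma$. By the preceding paragraph, all counter tests pass.\qed
\end{proof}

\paragraph{Completing the Proof.}
Let $\Ee$ be algebraic and not rationally bounded. If some $\td(p,q)$ is irrational, take $W=[2\,\td(p,q),\infty)$. Otherwise every $w_p$ is rational, and we take $W=U_p+w_p$ for a $p$ such that $U_p$ has infinitely many minimal elements or one outside $\QQ^\Pp$. In both cases $W$ is testable and Lemma~\ref{lem:shape} applies. Reachability for $W$-programs is undecidable, by Lemmas~\ref{lem:shift} and~\ref{lem:counter} in case (A) and by Lemma~\ref{lem:slanted} in case (B). Lemma~\ref{lem:program} transfers this to the Verification Problem. The number of variables in our programs does not depend on the counter machine.

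Finally, quantifier elimination decides whether $U_p$ has finitely many minimal elements and, if so, computes them as algebraic vectors. Rationality of an algebraic number is decidable. With Lemma~\ref{lem:pspace} we arrive at the main result.

\begin{theorem}
\label{thm:dichotomy}
Let $\Ee$ be an algebraic environment.
\begin{enumerate}
\item If $\Ee$ is rationally bounded, then the Verification Problem for Challenge-Response Protocols in $\Ee$ is PSPACE-complete.
\item Otherwise it is undecidable, even for protocols with a single verifier whose numbers of timers and registers depend only on $\Ee$.
\end{enumerate}
Which case holds can be computed from the distances between participants and formulas for the delay sets.
\end{theorem}

\subsection{The Number of Intruders in an Attack}

Without a finite complete set, one could still hope for a bound on the intruders that depends on the protocol. Let $\Ee$ be linear and have no finite complete set. By Theorem~\ref{thm:complete}, some $W=U_p+w_p$ has infinitely many minimal elements. Its thresholds are rational by linearity, so it satisfies (B). Take a halting counter machine and the protocol obtained from it by Lemmas~\ref{lem:slanted} and~\ref{lem:program}. Consider any attack on this protocol, with intruders in a set $Y$.

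In the corresponding run of the program, the quantity $2^\nu(y-x)$ of each counter starts at $\delta$ and never decreases. By the final check it always equals $\delta$. So an increment from the value $\nu$ has $w=y'=(x+y)/2$ in~\eqref{eq:mid}, and all three inequalities there are tight. The probe for the first of them has round-trip times $c+ae_i+be_j$, where
\[
a=u-w=-(1-\lambda)\,\delta\,2^{-\nu-1}\qquad\text{and}\qquad\kappa a+b=0.
\]
By Lemma~\ref{lem:probe}, this vector lies above $\pi_p(z)+w_p$ for some $z\in Y$. The two vectors agree in coordinate $i$. Otherwise we could decrease $a$ slightly and stay in $W$, contrary to (B).

Thus $z$ determines $\nu$, and $|Y|$ is at least the largest counter value in the computation. A computable bound on that value for halting machines would decide the halting problem. Together with Theorem~\ref{thm:complete}, this gives the following.

\begin{theorem}
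\label{thm:number}
Let $\Ee$ be a linear environment. Either one finite set of intruders is complete, or for every computable function $f$ there is a Challenge-Response Protocol $\Pi$ that has an attack, but has none with at most $f(|\Pi|)$ intruders.
\end{theorem}

\section{Examples}
\label{sec:examples}

In this section, verification always refers to Challenge-Response Protocols.

\paragraph{Unrestricted Intruders.}
If $Z=X$, then $U_p$ has the single minimal element $w_p=\pi_p(p)$, and Theorem~\ref{thm:complete} gives back the placement of~\cite{ntu}. When the distances between participants are algebraic, Theorem~\ref{thm:dichotomy} shows that verification is decidable if and only if they are all rational. For two participants at $(0,0)$ and $(1,1)$ in the Euclidean plane, two intruders are enough and yet verification is undecidable.

\paragraph{A Guard Ball in Euclidean Space.}
Let the participants have algebraic coordinates in $\RR^d$ with $d\ge2$. Let $Z$ be the complement of the open ball of algebraic radius $r>0$ around $p$, and let two other participants $q$ and $q'$ lie in different directions from $p$. Then no finite set is complete and verification is undecidable, however small $r$ is.

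To see this, note that moving a site radially onto the sphere does not increase its profile at $p$. On the sphere, $\pi_p(z)_q$ increases strictly with the angle at $p$ between $z$ and $q$, and likewise for $q'$. The sum of these two angles is at least the angle between $q$ and $q'$, with equality along an arc. So the projection of $U_p$ to the coordinates $q,q'$ has infinitely many minimal elements, and hence so does $U_p$. On a line, in contrast, the nearest sites on the two sides of each participant form a complete set.

\paragraph{Guard Radii in Arbitrary Topologies.}
As in~\cite{ntu}, let us assume no geometry. We fix a rational metric on $\Pp$ and rational radii $r_q\ge0$, and allow every metric topology in which each intruder is at distance at least $r_q$ from each $q$. Replacing $r_q$ by $\max_s(r_s-\td(s,q))$ does not change this condition, so we assume $|r_q-r_s|\le\td(q,s)$.

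By Lemma~\ref{lem:delivery}, only an intruder's distances $f_q$ to the participants matter. The possible vectors are the Kat\v{e}tov functions~\cite{katetov} above $r$, that is, those with
\[
f\ge r\qquad\text{and}\qquad |f_q-f_s|\le\td(q,s)\le f_q+f_s\quad(q,s\in\Pp).
\]
Take these as the sites in $\RR^\Pp$ with the maximum norm, and place $q$ at $w_q$. The distance from $f$ to $q$ is then $f_q$. Put $\beta^p_q=\max(\td(q,p),\,r_q+r_p)$. We claim that
\[
U_p=\{y:\ y\ge\beta^p\ \text{ and }\ y_q+y_s\ge\td(q,s)+2r_p\text{ for all }q,s\}.
\]
Every profile $(f_q+f_p)_q$ satisfies these inequalities. Conversely, given such a $y$, put $f^0_p=r_p$ and $f^0_q=y_q-r_p$ for $q\ne p$. Then $f^0\ge r$ and $f^0_q+f^0_s\ge\td(q,s)$ for all $q,s$. The vector $f_q=\min_s(f^0_s+\td(s,q))$ inherits both properties and satisfies $|f_q-f_s|\le\td(q,s)$. It is therefore a site, and its profile is at most $y$ because $f\le f^0$.

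The environment is thus linear, and its type is decided by the condition
\begin{equation}
\label{eq:criterion}
\beta^p_q+\beta^p_s\ge\td(q,s)+2r_p\qquad\text{for all }p,q,s\in\Pp.
\end{equation}
If~\eqref{eq:criterion} holds, then $\beta^p$ is the only minimal element of $U_p$. One intruder per participant is enough, and verification is PSPACE-complete. If it fails, then the projection of some $U_p$ to two coordinates has a segment of minimal elements. Verification is undecidable, and the number of intruders needed has no computable bound.

Condition~\eqref{eq:criterion} can fail only for distinct $p,q,s$, so it always holds for two participants. For three participants at mutual distance $2$, one of whom has a rational guard radius $r$, it fails exactly when $1<r<3$.

\paragraph{A Transcendental Distance.}
Theorem~\ref{thm:dichotomy} does not extend to all real distances. Take two participants at distance $\alpha\in[1,2]$, with unrestricted intruders. By Lemma~\ref{lem:delivery}, an attack persists when $\alpha$ decreases. For a protocol $\Pi$, let $\alpha_\Pi$ be the supremum of the $\alpha\in[1,2]$ that admit an attack, or $1$ if there are none. By Lemma~\ref{lem:pspace} and bisection, $\alpha_\Pi$ is a computable real, uniformly in $\Pi$. Diagonalization with nested intervals gives a computable $\alpha\in(1,2)$ that differs from every $\alpha_\Pi$ and from every algebraic number. At this distance $\Pi$ has an attack if and only if $\alpha<\alpha_\Pi$, which is decided by approximating both numbers.

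\section{Related and Future Work}
\label{sec:related}

Nigam, Talcott and Urquiza~\cite{ntu} pose the Timed Intruder Completeness Problem and solve it for unrestricted placement, in a model inspired by that of Basin \emph{et al.}~\cite{basin}. Lemma~\ref{lem:delivery} and the first half of the proof of Theorem~\ref{thm:complete} adapt their argument. They do not restrict the sites or study decidability.

Debant, Delaune and Wiedling~\cite{debant} show, under conditions on the protocol, that topologies with at most four nodes suffice for mafia fraud and distance hijacking. Mauw \emph{et al.}~\cite{mauw} and Chothia \emph{et al.}~\cite{chothia} reduce the analysis of distance bounding to untimed models, and Gil-Pons \emph{et al.}~\cite{gilpons} analyze protocols that assume a distant attacker. These works allow richer messages than we do, but they address particular properties and patterns of timing checks. Theorems~\ref{thm:complete} and~\ref{thm:number} show that, once there are guard zones, small topologies cannot suffice for arbitrary timing checks.

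Aparicio-S\'anchez \emph{et al.}~\cite{aparicio} treat distances symbolically with an SMT solver, as does the prototype of~\cite{ntu}. By Theorem~\ref{thm:dichotomy}, no such method can be exact and terminating on all Challenge-Response Protocols in an algebraic environment that is not rationally bounded. Kanovich \emph{et al.}~\cite{kanovich} prove PSPACE-completeness for balanced multiset rewriting with dense time, facts of bounded size and integer constants. Lemma~\ref{lem:pspace} is in the same spirit, and rests on the regions of Alur and Dill~\cite{alur}.

B\'erard and Dufourd~\cite{berard} prove undecidability for timed automata with guards $x+y=1$, and Krishna, Latha and Reji~\cite{krishna} reduce the number of clocks to three. Miller~\cite{miller} proves undecidability with irrational constants. In those models the new guards can be tested for equality. Ours bound time from one side only, which makes reachability monotone in the delay, as for the lower-bound parameters of Hune \emph{et al.}~\cite{hune}. This is why the arithmetic nature of the delay matters in Lemmas~\ref{lem:matrix}--\ref{lem:counter}.

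Our lower bounds use loops and exact timers. They say nothing against verification for executions of bounded length, or up to a fixed timing tolerance. We leave open whether Theorem~\ref{thm:number} holds in all algebraic environments, and whether the dichotomy survives when verifiers check only deadlines. It would also be useful to classify environments with asymmetric delays or moving agents, and those in which the positions of the participants are given only by constraints.

\end{document}
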